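\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,mdframed}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gha}{\textsc{ME-GHA}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\envy}{\mathsf{envy}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Prune}{\mathsf{Prune}}
\newcommand{\Extend}{\mathsf{Extend}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{Minimum Envy Graphical House Allocation Beyond Quadratic Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

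\begin{document}
\maketitle

\begin{abstract}
In \textsc{Minimum Envy Graphical House Allocation} (\gha), $n$ houses are assigned to $n$ agents who form the vertices of a social graph, and the aim is to minimize the total envy along its edges. For $\ell$ house types and treewidth $\tw$, Inamdar, Jain and Pandey solve the problem in time $\Oh^\star(\ell^{\tw}(1+n/\ell)^{2(\ell-1)})$. The factor $2$ in the exponent is the cost of combining two tables at a join node.

We remove this factor for arbitrary valuations, at the price of a larger dependence on the treewidth. For every fixed $\eps>0$, our deterministic algorithm takes $\ell^{\Oh(\tw\log\ell)}(1+n/\ell)^{\ell-1}n^{1+\eps}$ steps, where an addition, subtraction or comparison of values counts as one step. For fixed $\ell$ and $\tw=o(\log n)$ it takes $n^{\ell+o(1)}$ steps. Given a tree decomposition of width $w$, we also obtain the time $\Oh^\star(\ell^{(d+1)w}(1+n/\ell)^{(1+2^{-d})(\ell-1)})$ for every fixed integer $d\ge0$. The earlier bound is the case $d=0$. Finally, an $\Oh(n^{\ell-3-\eps})$ algorithm for any fixed $\ell\ge5$, even on trees with binary valuations, would solve \textsc{Subset Sum} with $m$ numbers and target $T$ in time $T^{1-\delta}m^{\Oh(1)}$ for some $\delta>0$.
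\end{abstract}

\section{Introduction}

House allocation is the part of fair division in which every agent receives exactly one indivisible item. An agent envies another if she prefers the other's house to her own. People mostly compare themselves with those they know, so it is natural to count envy only along the edges of a \emph{social graph}. Beynier et al.~\cite{Beynier} asked when all such envy can be avoided. Hosseini et al.~\cite{Hosseini23} proposed minimizing its total amount, which gives the problem \textsc{Minimum Envy Graphical House Allocation} (\gha). It is NP-hard even on trees with identical valuations~\cite{Hosseini24}.

Inamdar, Jain and Pandey~\cite{IJP} studied \gha{} with non-identical valuations and a limited number $\ell$ of \emph{house types}. Every agent values two houses of the same type equally. Their main result~\cite[Theorem~4.2]{IJP} is an algorithm with running time\footnote{The notation $\Oh^\star$ suppresses a polynomial in the input length whose degree does not depend on $\ell$ or on the treewidth.}
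\begin{equation}\label{eq:old}
\Oh^\star\Big(\ell^{\tw}\big(1+\tfrac n\ell\big)^{2(\ell-1)}\Big),
\end{equation}
where $\tw$ is the treewidth of the social graph. Their dynamic program records the types given to the agents of a bag, together with the number of houses of each type used so far. There are at most $(1+n/\ell)^{\ell-1}$ such count vectors. At a join node the program tries every pair of them, which squares this quantity.

\subsection{Our results and contributions}

We show that the square can be removed while the algorithm stays fixed-parameter tractable in the treewidth for every fixed $\ell$. Let $n_1\le\dots\le n_\ell$ be the multiplicities of the types, and put
\[
N=\prod_{i=1}^{\ell-1}(n_i+1)\ \le\ \Big(1+\frac n\ell\Big)^{\ell-1}.
\]
Throughout, an addition, subtraction or comparison of values counts as one step. Our algorithms are deterministic and make no assumption on the size of the valuations.

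Our main result (Theorem~\ref{thm:main}) solves \gha, for every integer $d\ge0$, in time
\[
n\cdot N^{1+2^{-d}}\cdot\big(\ell^{\tw}\log n\big)^{\Oh(d+1)}.
\]
For every fixed $\eps>0$, a suitable choice of $d$ gives (Corollary~\ref{cor:linear})
\begin{equation}\label{eq:new}
\ell^{\Oh(\tw\log\ell)}\big(1+\tfrac n\ell\big)^{\ell-1}n^{1+\eps}.
\end{equation}
For fixed $\ell$ and $\tw=o(\log n)$ we obtain $n^{\ell+o(1)}$. This lowers the exponent of~\eqref{eq:old} for every $\ell\ge3$. It also matches, up to the $o(1)$ term, the time $\Oh(n^\ell)$ that the usual dynamic program takes on a \emph{path}, where there are no joins at all. The same bounds hold in terms of the treewidth of the complement of the social graph (Corollary~\ref{cor:complement}).

The dependence on the treewidth is larger in~\eqref{eq:new} than in~\eqref{eq:old}. The second part of Theorem~\ref{thm:main} makes this trade-off explicit. Given a tree decomposition of width $w$, and for fixed $d$, the time is $\Oh^\star(\ell^{(d+1)w}N^{1+2^{-d}})$. The first three bounds in this sequence are
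\[
\Oh^\star(\ell^{w}N^2),\qquad \Oh^\star(\ell^{2w}N^{3/2}),\qquad \Oh^\star(\ell^{3w}N^{5/4}).
\]
The first recovers~\eqref{eq:old}, and it remains our best bound when $\ell^w\ge\sqrt N$.

We also give evidence that the exponent $\ell$ cannot be lowered by more than $3$. For any fixed $\ell\ge5$, an $\Oh(n^{\ell-3-\eps})$ algorithm on trees with binary valuations would solve \textsc{Subset Sum} in time $T^{1-\delta}m^{\Oh(1)}$ for some $\delta>0$ (Theorem~\ref{thm:lower}). To our knowledge, no such algorithm for \textsc{Subset Sum} is known. Table~\ref{tab:summary} compares our result with the other available approaches.

\subsection{Related work}

We know of no published improvement of~\eqref{eq:old}. Earlier, Eiben et al.~\cite{Eiben} gave an XP algorithm for envy-free allocation in terms of treewidth and the number of item types. The join step behind~\eqref{eq:old} is a $(\min,+)$-convolution, and three general techniques can be applied to it. We describe them for fixed $\ell$ and $\tw$.

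First, $(\min,+)$-convolution now has truly subquadratic algorithms, starting with the work of Alman and Vassilevska Williams~\cite{AVW}. An algorithm with exponent $\rho$ performs a join in time $\Oh(n^{\rho(\ell-1)})$. This exponent exceeds $\ell$ for every $\ell\ge3$ as long as $\rho>3/2$, which holds for all general algorithms that we know of. It exceeds $\ell$ for large $\ell$ whenever $\rho>1$.

Second, for integer values at most $W$ one can treat the total envy as a further coordinate and use the fast Fourier transform. This takes $n^\ell W$ time up to logarithmic factors, which is exponential in the bit length of the values.

Third, one can avoid joins by passing the table of one subtree through the next subtree. This idea goes back to Johnson and Niemi~\cite{JN}. Its general form is the heavy-light recursion of Kumabe, Maehara and Sin'ya~\cite{KMS} for knapsack problems on trees, and this is the work closest to ours in method. It is linear in the table size, but the degree of its polynomial overhead grows with the number of transitions of the underlying automaton. For \gha{} it gives $N\cdot n^{\Oh(\tw\log\ell)}$, which is not fixed-parameter tractable in the treewidth.

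We also pass one table through the other subtree. Our contribution is to let the optimal solutions already computed for that subtree determine the order of traversal. The number of boundaries to be remembered then falls from $\Theta(\log n)$ to $d$. Two ingredients are borrowed. Restrictions of lexicographically first solutions are again lexicographically first; this is the idea behind the sumset inequality of Gyarmati, Matolcsi and Ruzsa~\cite{GMR}. Splitting a relation into parts of high and low degree is standard in subgraph detection and join algorithms~\cite{AYZ,NPRR}. A recursion of similar shape, which halves the number of components of a solution, appears in~\cite[Section~4]{KMS}.

Two recent preprints announce refutations of the Exponential Time Hypothesis~\cite{Anthropic,OpenAI}, and they have led to a $2^{o(n)}$ algorithm for the traveling salesperson problem~\cite{TSP}. Such methods are relevant when $\ell$ is close to $n$, and we do not claim the best bound in that range. The refutations would also remove the assumption behind the known lower bound for \textsc{Subset Sum}~\cite{ABHS}. We therefore state Theorem~\ref{thm:lower} as a reduction, without any hypothesis.

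\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Method} & \textbf{Time for fixed $\ell$ and $\tw$}\\
\midrule
Inamdar, Jain and Pandey~\cite{IJP} & $\Oh^\star(n^{2\ell-2})$\\
$(\min,+)$-convolution with exponent $\rho$ & $n^{\rho(\ell-1)+o(1)}$\\
Fourier transform, integer values at most $W$ & $(n^{\ell}W)^{1+o(1)}$\\
Heavy-light recursion~\cite{KMS} & $n^{\ell+\Oh(\tw\log\ell)}$\\
\midrule
This paper, arbitrary values & $n^{\ell+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Comparison of algorithms for \gha. Rows two to four are routine adaptations of known techniques.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and take logarithms to base $2$. Houses of one type are interchangeable, so we describe an allocation by the type that each agent receives.

\begin{definition}[Envy Along an Edge]
If agents $u$ and $v$, with valuations $\alpha_u$ and $\alpha_v$, receive types $i$ and $j$, then
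\[
\envy(u,v,i,j)=\max\{\alpha_u(j)-\alpha_u(i),0\}+\max\{\alpha_v(i)-\alpha_v(j),0\}.
\]
\end{definition}

\begin{mdframed}
\textbf{Minimum Envy Graphical House Allocation} (\gha)\\[0.4em]
\textbf{Input:} A graph $G=(V,E)$ on $n$ agents, positive integers $n_1\le\dots\le n_\ell$ with sum $n$, and a valuation $\alpha_v:[\ell]\to\mathbb Q_{\ge0}$ for each $v\in V$.\\[0.4em]
\textbf{Output:} A map $x:V\to[\ell]$ with $|x^{-1}(i)|=n_i$ for all $i$ that minimizes $\sum_{uv\in E}\envy(u,v,x(u),x(v))$.
\end{mdframed}

An allocation of total envy $0$ is \emph{envy-free}. We assume $\ell\ge2$, since the case $\ell=1$ is trivial. The mean of $n_1,\dots,n_{\ell-1}$ is at most $n/\ell$, so the AM--GM inequality gives $N\le(1+n/\ell)^{\ell-1}\le n^{\ell-1}$.

Every value that our algorithms compute is a signed sum of $\Oh(n^2)$ input values. Counting bit operations therefore multiplies our bounds by a polynomial of absolute degree in the input length, and leaves all $\Oh^\star$ bounds unchanged.

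\begin{definition}[Treewidth]
A \emph{tree decomposition} of $G$ is a tree with a \emph{bag} $B_p\subseteq V$ at each node $p$. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} of $G$ is the least possible width.
\end{definition}

We write $\tw$ for the maximum of $1$ and the treewidth of $G$. Then $|E|\le\tw\cdot n$. Any decomposition can be reduced to at most $n$ nodes by contracting edges between nested bags. It can then be made rooted and binary, with $\Oh(n)$ nodes, by duplicating bags. We use two known results.

\begin{proposition}[Korhonen~\cite{Korhonen}]\label{prop:kor}
A tree decomposition of width at most $2\tw+1$ can be computed in time $2^{\Oh(\tw)}n$.
\end{proposition}

\begin{proposition}[Bodlaender and Hagerup~\cite{BH}]\label{prop:bh}
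A tree decomposition of width $w\ge1$ with $\Oh(n)$ nodes can be turned, in time $\Oh(wn)$, into a rooted binary tree decomposition of width at most $3w+2$ and depth $\Oh(\log n)$.
\end{proposition}

It is convenient to decompose the summands of the objective function instead of the agents.

\begin{definition}[Terms and Boundaries]
The set of \emph{terms} is $\cE=E\cup\{\{v\}:v\in V\}$. For $D\subseteq\cE$, let $V(D)$ be the union of the terms in $D$. The \emph{boundary} of $D$ is $\partial D=V(D)\cap V(\cE\setminus D)$.
\end{definition}

For disjoint $D,D'\subseteq\cE$, the definition gives
\begin{equation}\label{eq:boundary}
\partial(D\cup D')\subseteq\partial D\cup\partial D'
\qquad\text{and}\qquad
V(D)\cap V(D')\subseteq\partial D\cap\partial D'.
\end{equation}

\begin{definition}[Term Tree]
A \emph{term tree} is a rooted ordered tree whose leaves are the terms and whose inner nodes have exactly two children. For a node $p$, let $D_p$ be the set of terms in its subtree. For an integer $\kappa\ge2$, the tree has \emph{width at most $\kappa$} if $|\partial D_p\cup\partial D_q|\le\kappa$ for all siblings $p,q$.
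\end{definition}

\begin{lemma}\label{lem:termtree}
A rooted binary tree decomposition of width $w\ge1$ and depth $g$, with $\Oh(wn)$ nodes, can be turned into a term tree of width at most $w+1$ and depth $\Oh(g+\log n)$ in time $n(w+\log n)^{\Oh(1)}$.
\end{lemma}

\begin{proof}
Assign each term to the topmost node whose bag contains it. Let $\cE(p)$ be the set of terms assigned to $p$ or to its descendants. We build a tree with leaf set $\cE(p)$ bottom-up. Form a balanced binary tree on the terms assigned to $p$, and join it to the trees of the children of $p$ using at most two new nodes. Empty trees are omitted. The final depth is at most $2(g+1)+\lceil\log|\cE|\rceil$.

Let $D$ be the term set of a child of an inner node created for $p$. Then $D$ is a union of some terms assigned to $p$ and some sets $\cE(q)$, where $q$ is a child of $p$. An agent $v\in V(D)\setminus B_p$ must occur in a bag in the subtree of such a $q$. Since $v\notin B_p$, all bags containing $v$ lie in that subtree. Hence all terms containing $v$ belong to $\cE(q)\subseteq D$, and $v\notin\partial D$. Thus $\partial D\subseteq B_p$ for both children, which proves the bound on the width.
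\end{proof}

\section{\textsc{Minimum Envy Graphical House Allocation} with $\ell$ House Types}

We first show how much room there is below~\eqref{eq:old}. In \textsc{Subset Sum} we are given positive integers $\beta_1,\dots,\beta_m$ and $T$, and we must decide whether some subset of the $\beta_i$ has sum $T$.

\begin{theorem}\label{thm:lower}
Fix $\ell\ge5$ and $0<\eps<1$. Suppose that the existence of an envy-free allocation can be decided in time $\Oh(n^{\ell-3-\eps})$ on trees with valuations in $\{0,1\}$ and at most $\ell$ house types. Then \textsc{Subset Sum} can be solved in time $T^{1-\eps/(\ell-3)}m^{\Oh(1)}$.
\end{theorem}

\begin{proof}
We begin with the standard passage from numbers to digit vectors (see, e.g.,~\cite{BDW}). Discard the numbers larger than $T$. Put $k=\ell-3$ and $R=\lceil(T+1)^{1/k}\rceil$. Write $\beta_i=\sum_{j=1}^k\beta_{ij}R^{j-1}$ with $0\le\beta_{ij}<R$, and put $\beta_{i,k+1}=kR-\sum_{j=1}^k\beta_{ij}>0$.

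Enumerate all $r\in[m]$ and all integers $0\le\tau_1,\dots,\tau_k<rR$ with $\sum_{j=1}^k\tau_jR^{j-1}=T$. Each $\tau_j$ is determined modulo $R$ by its predecessors, and $\tau_k$ is determined exactly. So there are at most $m^k$ choices. Put $\tau_{k+1}=rkR-\sum_{j=1}^k\tau_j>0$. The instance has a solution if and only if, for some choice, there is a set $I\subseteq[m]$ with
\begin{equation}\label{eq:vector}
|I|=r\qquad\text{and}\qquad\sum_{i\in I}\beta_{ij}\le\tau_j\quad\text{for all }j\in[k+1].
\end{equation}
Indeed, both sides of these inequalities sum to $rkR$, so all of them must be equalities.

\medskip\noindent\textbf{Construction.}
Fix a choice. The types are $1,\dots,k+1$, a special type $\star$, and a filler type. The social graph starts with a path of \emph{selectors} $s_1,\dots,s_m$. For every $i$ and $j$, attach $\beta_{ij}$ \emph{clients of class $j$} to $s_i$. To every client attach a new path of $m+1$ \emph{guards} by one of its ends. The result is a tree with $n=m+mkR(m+2)=\Oh(m^2R)$ agents.

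There are $\tau_j$ houses of type $j$ and $r$ houses of type $\star$. The remaining houses are fillers, and types with no houses are dropped. A client of class $j$ has value $1$ for the types $j$ and $\star$. A guard has value $1$ for $\star$. All other values are $0$.

\medskip\noindent\textbf{Forward direction.}
Let $I$ satisfy~\eqref{eq:vector}. For $i\in I$, give $\star$ to $s_i$ and type $j$ to its clients of class $j$. Give fillers to all other agents. Since~\eqref{eq:vector} holds with equality, this is an allocation. Selectors never envy, and no guard has a neighbor with $\star$. Each client either has value $1$ for her own house or sees only fillers. Hence there is no envy.

\medskip\noindent\textbf{Backward direction.}
In an envy-free allocation, a guard with a neighbor holding $\star$ must hold $\star$ too. So if a client or one of her guards held $\star$, then all $m+1>r$ of these guards would, which is impossible. The houses of type $\star$ therefore go to selectors $s_i$, $i\in I$, with $|I|=r$. Every client of class $j$ attached to one of them must hold type $j$. This gives~\eqref{eq:vector}.

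\medskip\noindent\textbf{Running time.}
As $k-\eps>1$, the assumed algorithm dominates the cost of the construction. Since $R=\Oh(T^{1/k})$, the total time is $\Oh(m^k(m^2R)^{k-\eps})=T^{1-\eps/k}m^{\Oh(1)}$.
\end{proof}

An algorithm on trees with running time $f(\ell)\cdot\Oh^\star(N^{1-\delta})$, for any function $f$ and any $\delta>0$, would meet the hypothesis of Theorem~\ref{thm:lower} for large $\ell$. Linear dependence on $N$ is therefore the natural target.

\subsection{A Faster Algorithm Parameterized by Treewidth}

The following is our main result.

\begin{theorem}\label{thm:main}
For every integer $d\ge0$, \gha{} with arbitrary valuations can be solved deterministically
\begin{enumerate}
\item[(i)] in time $n\cdot N^{1+2^{-d}}\cdot(\ell^{\tw}\log n)^{\Oh(d+1)}$;
\item[(ii)] in time $\ell^{(d+1)w}\cdot N^{1+2^{-d}}\cdot n^{\Oh(d+1)}$, if a tree decomposition of width $w\ge1$ and polynomial size is given.
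\end{enumerate}
The hidden constants are absolute.
\end{theorem}

\paragraph{Algorithmic idea.}
At a join we have two lists of at most $N$ optimal partial solutions. Regard the second list as a \emph{menu} from which each member of the first list chooses. A menu entry has two halves, one for each child of its node in the term tree. We let a candidate choose one half, discard the candidates that are now dominated, and only then let the survivors choose the other half. Each half is chosen recursively in the same way.

Choosing the first half needs no extra memory. While the second half is chosen we must remember the boundary of the first, which costs a factor of about $\ell^w$. The gain is that every menu entry has a half which, if chosen first, leaves at most $\sqrt N$ options for the other half. So each remembered boundary replaces the menu size by its square root. With $d$ remembered boundaries only $N^{2^{-d}}$ options remain, and we try them all.

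\subsubsection{Optimal Partial Assignments}

Fix a term tree of width at most $\kappa$ and depth $h$, and put $S=\ell^\kappa$. We allow each term $e$ to have an arbitrary cost function $c_e:[\ell]^e\to\mathbb Q$ that can be evaluated in constant time. For \gha, an edge costs its envy and a singleton costs $0$.

For $D\subseteq\cE$, a \emph{$D$-assignment} is a map $x:V(D)\to[\ell]$. Its \emph{cost} is $\sum_{e\in D}c_e(x|_e)$, and its \emph{count vector} is $\#x=(|x^{-1}(i)|)_{i\in[\ell]}$. It is \emph{feasible} if $\#x\le(n_1,\dots,n_\ell)$ coordinatewise. Its \emph{signature} is the pair $(x|_{\partial D},\#x)$. The coordinates of $\#x$ sum to $|V(D)|$, so for a given $D$ there are at most $N$ feasible count vectors.

We need a consistent way to break ties. For every term $e$, fix a total order on $[\ell]^e$. The \emph{word} of a $D$-assignment $x$ is the sequence $(x|_e)_{e\in D}$, with the terms in their left-to-right order in the term tree. Write $x\prec y$ if $x$ has smaller cost than $y$, or equal cost and a lexicographically smaller word. This is a total order on the $D$-assignments.

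\begin{definition}[Optimal Assignment]
A $D$-assignment is \emph{optimal} if it is feasible and is the $\prec$-least $D$-assignment with its signature. The set of optimal $D$-assignments is $\Opt(D)$.
\end{definition}

\begin{lemma}\label{lem:hereditary}
If $D'\subseteq D$ and $x\in\Opt(D)$, then $x|_{V(D')}\in\Opt(D')$.
\end{lemma}

\begin{proof}
The restriction $x'=x|_{V(D')}$ is feasible. Suppose that a $D'$-assignment $y'\prec x'$ has the same signature. Let $y$ equal $y'$ on $V(D')$ and $x$ on the rest of $V(D)$. Then $\#y=\#x$, and $y$ differs from $x$ only on $V(D')\setminus\partial D'$. These agents lie in no term outside $D'$. Hence $y$ agrees with $x$ on $\partial D$ and on every term of $D\setminus D'$.

It follows that $x$ and $y$ have the same signature, and that their costs differ by the same amount as those of $x'$ and $y'$. Their words also first differ at the same term, with the same entries there, as the words of $x'$ and $y'$. Thus $y\prec x$, a contradiction.
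\end{proof}

For a set $\cX$ of $D$-assignments, $\Prune(\cX)$ deletes the infeasible members and keeps the $\prec$-least remaining member of each signature. A set is \emph{pruned} if its members are feasible and have distinct signatures. Pruning never deletes an optimal assignment. If $\cX\supseteq\Opt(D)$, then $\Prune(\cX)=\Opt(D)$.

For a node $p$ of the term tree, we abbreviate $y|_{V(D_p)}$ to $y|_p$. The next lemma decides which half of a menu entry is chosen first.

\begin{lemma}\label{lem:split}
Let $p$ have children $p_1,p_2$. Every set $F$ of $D_p$-assignments has a partition $F=F^1\uplus F^2$ such that, for $i=1,2$, at most $\sqrt{|F|}$ members of $F^i$ have any given restriction to $p_i$.
\end{lemma}

\begin{proof}
Group the members of $F$ by their restriction to $p_1$. Let $F^1$ be the union of the groups of size at most $\sqrt{|F|}$, and let $F^2$ be the rest. Then $F^2$ consists of at most $\sqrt{|F|}$ groups. An assignment is determined by its restrictions to $p_1$ and $p_2$, so each group has at most one member with a given restriction to $p_2$.
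\end{proof}

\subsubsection{The Join Procedure}

Let $t$ be a node with children $a$ and $b$, and suppose that $\Opt(D_p)$ is known for all proper descendants $p$ of $t$. Fix a map $\sigma:\partial D_a\cup\partial D_b\to[\ell]$. There are at most $S$ such maps. Put
\[
\mathcal A_\sigma=\{x\in\Opt(D_a):x=\sigma\text{ on }\partial D_a\},\qquad
\mathcal B_\sigma=\{y\in\Opt(D_b):y=\sigma\text{ on }\partial D_b\}.
\]
Both sets have at most $N$ members. Two assignments are \emph{compatible} if they agree wherever both are defined, and then we write $x\cup y$ for their union. By~\eqref{eq:boundary}, all $x\in\mathcal A_\sigma$ and $y\in\mathcal B_\sigma$ are compatible.

Algorithm~\ref{alg:extend} receives a set $\cX$ of $D$-assignments and, for each $x\in\cX$, a \emph{menu} $\Phi(x)$ of $D_p$-assignments compatible with $x$. Its task is to retain all optimal members of
\[
\cX\otimes\Phi=\{x\cup y:x\in\cX,\ y\in\Phi(x)\}.
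\]
This is a set of $(D\cup D_p)$-assignments, and both uses of $\Prune$ refer to $D\cup D_p$.

\begin{algorithm}[ht]
\caption{$\Extend(D,\cX,p,\Phi,j)$}\label{alg:extend}
\begin{algorithmic}[1]
\STATE \textbf{if} $j=d$ or $p$ is a leaf \textbf{then return} $\Prune(\cX\otimes\Phi)$ \label{ln:base}
\STATE Let $p_1,p_2$ be the children of $p$, and split every menu $F$ into $F^1\uplus F^2$ by Lemma~\ref{lem:split}
\FOR{$i=1,2$}
\STATE $\Phi_i(x)\gets\{y|_{p_i}:y\in\Phi(x)^i\}$ for $x\in\cX$ \label{ln:phi}
\STATE $\cX_i\gets\Extend(D,\cX,p_i,\Phi_i,j)$ \label{ln:first}
\STATE $\Psi_i(x')\gets\{y|_{p_{3-i}}:y\in\Phi(x)^i,\ y|_{p_i}=x'|_{p_i}\}$ for $x'\in\cX_i$, where $x=x'|_{V(D)}$ \label{ln:psi}
\STATE $\cY_i\gets\Extend(D\cup D_{p_i},\cX_i,p_{3-i},\Psi_i,j+1)$ \label{ln:second}
\ENDFOR
\STATE \textbf{return} $\Prune(\cY_1\cup\cY_2)$
\end{algorithmic}
\end{algorithm}

We call $j$ the \emph{level} of a call. A call is \emph{valid} if $0\le j\le d$ and the following conditions hold.
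\begin{enumerate}
\item[(V1)] $D=D_a\cup D_{q_1}\cup\dots\cup D_{q_j}$, where $q_1,\dots,q_j,p$ lie in the subtree rooted at $b$ and have pairwise disjoint term sets.
\item[(V2)] $\cX$ is pruned. Every $x\in\cX$ satisfies $x|_a\in\mathcal A_\sigma$ and $x|_{q}\in\Opt(D_{q})$ for $q\in\{q_1,\dots,q_j\}$.
\item[(V3)] For every $x\in\cX$, the menu $\Phi(x)$ consists of at most $N^{2^{-j}}$ members of $\Opt(D_p)$, all compatible with $x$.
\end{enumerate}
The \emph{initial call} for $(t,\sigma)$ is $\Extend(D_a,\mathcal A_\sigma,b,\Phi,0)$ with $\Phi(x)=\mathcal B_\sigma$ for all $x$. It is valid.

\begin{lemma}\label{lem:correct}
A valid call makes only valid recursive calls. It returns a pruned set $\cY$ with
\[
(\cX\otimes\Phi)\cap\Opt(D\cup D_p)\ \subseteq\ \cY\ \subseteq\ \cX\otimes\Phi.
\]
\end{lemma}

\begin{proof}
We use induction on the height of $p$. The claim is clear for a call that returns in line~\ref{ln:base}. Otherwise $j<d$ and $p$ has two children.

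\medskip\noindent\textbf{Validity.}
By Lemma~\ref{lem:hereditary}, the menus in lines~\ref{ln:phi} and~\ref{ln:psi} consist of optimal assignments. We have $|\Phi_i(x)|\le|\Phi(x)|$, and the members of $\Phi_i(x)$ are compatible with $x$. So the call in line~\ref{ln:first} is valid. By induction, $\cX_i$ is a pruned subset of $\cX\otimes\Phi_i$. In particular, the assignment $x$ in line~\ref{ln:psi} belongs to $\cX$. The call in line~\ref{ln:second} then satisfies (V1) and (V2) with $q_{j+1}=p_i$.

For each $y$ in line~\ref{ln:psi}, both $x'$ and $y|_{p_{3-i}}$ are restrictions of $x\cup y$, so they are compatible. Lemma~\ref{lem:split} gives
\[
|\Psi_i(x')|\le\sqrt{|\Phi(x)|}\le N^{2^{-(j+1)}}.
\]
Hence (V3) holds as well.

\medskip\noindent\textbf{Second inclusion.}
By induction, each member of $\cY_i$ has the form $x'\cup y|_{p_{3-i}}$, where $x'=x\cup y|_{p_i}$ and $y\in\Phi(x)^i$. This assignment equals $x\cup y$, which lies in $\cX\otimes\Phi$.

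\medskip\noindent\textbf{First inclusion.}
Let $z=x\cup y$ be optimal, with $x\in\cX$ and $y\in\Phi(x)$. Choose $i$ with $y\in\Phi(x)^i$. The assignment $x'=x\cup y|_{p_i}$ lies in $\cX\otimes\Phi_i$. It is a restriction of $z$, so it lies in $\Opt(D\cup D_{p_i})$ by Lemma~\ref{lem:hereditary}. By induction, $x'\in\cX_i$. Now $y|_{p_{3-i}}\in\Psi_i(x')$, so $z\in\cX_i\otimes\Psi_i$. By induction again, $z\in\cY_i$. Since $z$ is optimal, it survives the final pruning.
\end{proof}

\subsubsection{The Complete Algorithm}

\begin{proposition}\label{prop:algorithm}
Given a term tree of width at most $\kappa$ and depth $h$, arbitrary term costs, and an integer $d\ge0$, an allocation of minimum cost can be found in time
\[
|\cE|\cdot\big((h+1)\ell^\kappa\big)^{d+1}\cdot N^{1+2^{-d}}\cdot(\kappa+\ell+d+\log n)^{\Oh(1)}.
\]
\end{proposition}

\begin{proof}
\textbf{Algorithm.}
We compute $\Opt(D_t)$ for every node $t$, bottom-up. At a leaf we prune the set of all assignments, of which there are at most $\ell^2$. At an inner node $t$ we make the initial call for every $\sigma$, take the union of the results, and prune it.

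\medskip\noindent\textbf{Correctness.}
Let $z\in\Opt(D_t)$, and let $\sigma$ be its restriction to $\partial D_a\cup\partial D_b$. Lemma~\ref{lem:hereditary} gives $z|_a\in\mathcal A_\sigma$ and $z|_b\in\mathcal B_\sigma$. By Lemma~\ref{lem:correct}, the initial call for $\sigma$ returns a set containing $z$. So the union contains $\Opt(D_t)$, and pruning leaves exactly this set. At the root the boundary is empty, and the only feasible count vector is $(n_1,\dots,n_\ell)$. The unique member of $\Opt(\cE)$ is therefore an allocation of minimum cost.

\medskip\noindent\textbf{Storing assignments.}
Call an operation \emph{cheap} if it takes time $(\kappa+\ell+d+\log n)^{\Oh(1)}$. We never write a partial assignment out in full. The set $\Opt(D_p)$ is stored in an array, sorted lexicographically by words. An entry holds the cost and the signature. If $p$ is a leaf, the entry also holds the assignment. Otherwise it holds the positions of the two restrictions in the arrays of the children, which exist by Lemma~\ref{lem:hereditary}. The order of the array is then the lexicographic order of these pairs of positions. Following the positions from the root recovers the final allocation.

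Every assignment handled by $\Extend$ is defined on a disjoint union of at most $d+2$ sets $D_q$, which we call \emph{blocks}. By (V2), (V3) and Lemma~\ref{lem:correct}, its restriction to each block is optimal. We store it as the tuple of the positions of these restrictions. The following operations are then cheap.
\begin{itemize}
\item \emph{Computing the cost.} It is the sum of the stored costs.
\item \emph{Computing the signature.} By~\eqref{eq:boundary}, an agent that occurs in several blocks lies in the boundary of each of them. So the count vector is the sum of the stored count vectors, corrected using the stored boundary values. The boundary of the union lies within the boundaries of the blocks. To identify it, we store for each $q$ and each $v\in\partial D_q$ the number of terms of $D_q$ containing $v$. An agent from a block boundary is in the boundary of the union exactly when these numbers sum to less than $\deg(v)+1$. The same rule computes these numbers bottom-up.
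\item \emph{Comparing words.} Each block is an interval in the order of the terms. Hence we compare the tuples of positions lexicographically, with the blocks listed from left to right.
\item \emph{Merging the blocks $D_{p_1}$ and $D_{p_2}$ after line~\ref{ln:second}.} The restriction to $p$ lies in a menu, and so in $\Opt(D_p)$. Binary search finds its position from the positions of its two halves.
\end{itemize}
All lists below have length $\Oh(S^{d+1}N^2)$, and the logarithm of this bound is polynomial in $\kappa+\ell+d+\log n$. Sorting, searching and pruning are therefore cheap per element.

\medskip\noindent\textbf{Storing menus.}
Many members of $\cX$ share a menu, and we do not copy it for each of them. A call receives a \emph{pool} of nonempty menus of total length at most $N$. Each $x\in\cX$ has a pointer into the pool, or a null pointer if its menu is empty. The pool of the initial call holds only $\mathcal B_\sigma$.

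Each menu $F$ in the pool is split once, by sorting. The pool for line~\ref{ln:first} has one menu for each nonempty $F^i$, namely its set of restrictions to $p_i$. The pool for line~\ref{ln:second} has one menu for each pair $(F,y')$, where $y'$ is the restriction to $p_i$ of a member of $F^i$. Both pools have total length at most $\sum_F|F^i|\le N$. To set the pointer of $x'\in\cX_i$, we look up $x'|_{V(D)}$ in $\cX$, read its menu $F$, and look up the pair $(F,x'|_{p_i})$.

\medskip\noindent\textbf{Work in one call.}
Consider a pruned set of assignments on the union of $D_a$ and $r$ further blocks, all of which agree with $\sigma$ on $\partial D_a$. By~\eqref{eq:boundary} they have at most $S^r$ different restrictions to the boundary, so the set has at most $S^rN$ members. In a call at level $j$ this gives
\[
|\cX|\le S^jN\qquad\text{and}\qquad|\cX_i|,\,|\cY_i|\le S^{j+1}N.
\]
For $\cY_i$ we count $D_p$ as a single block. There are three cases.
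\begin{itemize}
\item If $j=d$, then (V3) gives $|\cX\otimes\Phi|\le S^dN^{1+2^{-d}}$.
\item If $j<d$ and $p$ is a leaf, then each menu has at most $\ell^2\le S$ members. So $|\cX\otimes\Phi|\le S^dN$.
\item If $j<d$ and $p$ is an inner node, then the call handles a constant number of lists and pools, each of length $\Oh(S^dN)$.
\end{itemize}
Apart from its recursive calls, a call thus performs $\Oh(S^dN^{1+2^{-d}})$ cheap operations.

\medskip\noindent\textbf{Number of calls.}
Fix $t$ and $\sigma$. A call at a node leads to at most two calls at a given child. The one in line~\ref{ln:first} keeps the level, and the one in line~\ref{ln:second} raises it by one. A call at $p$ is therefore determined by the set of steps, on the path from $b$ to $p$, at which the level rises. There are at most $d$ such steps, so the number of calls at $p$ is at most $\sum_{j=0}^d\binom hj\le(h+1)^d$.

There are fewer than $2|\cE|$ nodes $p$. Each has at most $h$ proper ancestors $t$, and each $t$ has at most $S$ maps $\sigma$. The whole algorithm thus makes at most $2|\cE|\,S\,(h+1)^{d+1}$ calls.

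\medskip\noindent\textbf{Running time.}
An initial call returns at most $N$ assignments, because $\sigma$ fixes their values on $\partial D_t$. So forming the sets $\mathcal A_\sigma,\mathcal B_\sigma$ and building the array of $t$ take $\Oh(SN)$ cheap operations per node. The total time is dominated by the number of calls times the work in one call, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), Propositions~\ref{prop:kor} and~\ref{prop:bh} and Lemma~\ref{lem:termtree} give a term tree with $\kappa\le6\tw+6$ and $h=\Oh(\log n)$. Apply Proposition~\ref{prop:algorithm} and use $|\cE|\le(\tw+1)n$. Since $\ell^{\tw}\ge2$, all factors other than $nN^{1+2^{-d}}$ are bounded by $(\ell^{\tw}\log n)^{\Oh(d+1)}$. The preprocessing fits within the same bound.

For (ii), make the given decomposition rooted and binary with $\Oh(n)$ nodes, and apply Lemma~\ref{lem:termtree} directly. This gives $\kappa=w+1$ and $h=\Oh(n)$. As $\ell\le n$, Proposition~\ref{prop:algorithm} gives the claim.
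\end{proof}

\subsection{Almost Linear Dependence on the Number of Count Vectors}

We now choose $d$.

\begin{corollary}\label{cor:linear}
\gha{} with arbitrary valuations can be solved deterministically within each of the following time bounds:
\begin{enumerate}
\item[(a)] $nN\cdot(\ell^{\tw}\log n)^{\Oh(1+\log\log N)}$;
\item[(b)] $\ell^{\Oh(\tw\log\ell)}\cdot N\cdot n^{1+\eps}$ for every fixed $0<\eps<1$, where the hidden constant depends only on $\eps$;
\item[(c)] $n^{\ell+o(1)}$, if $\ell$ is fixed and $\tw=o(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:main}(i). For (a), take $d=\lceil\log\log N\rceil$, so that $N^{2^{-d}}\le2$.

For (b), take $d=\lceil\log(2\ell/\eps)\rceil$. Since $N\le n^\ell$, we have $N^{2^{-d}}\le n^{\eps/2}$. The remaining overhead is $(\ell^{\tw}\log n)^r$ with $r=\Oh(\log\ell)$. The inequality $\log n\le(2/\delta)n^\delta$, used with $\delta=\eps/(2r)$, gives
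\[
(\log n)^r\le(4r/\eps)^r\,n^{\eps/2}=\ell^{\Oh(\log\ell)}n^{\eps/2}.
\]

For (c), let $w\le2\tw+1$ be the width found by Proposition~\ref{prop:kor}. Put $\lambda=\log n/(w+1+\log\log n)$, which tends to infinity, and take $d=\lceil\sqrt\lambda\rceil$. Then $nN^{1+2^{-d}}\le n^{\ell+o(1)}$, and the overhead is $n^{\Oh(1/\sqrt\lambda)}=n^{o(1)}$.
\end{proof}

Because Proposition~\ref{prop:algorithm} allows negative costs, it also applies to some dense social graphs. We use the observation that, in a complete graph, an agent's envy depends only on her own house~\cite{Hosseini23,IJP}.

\begin{corollary}\label{cor:complement}
If the complement $\overline G$ of the social graph is given, then Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} also hold with $\tw$ and $w$ referring to $\overline G$.
\end{corollary}

\begin{proof}
Use the terms of $\overline G$. The singleton $\{v\}$ with type $i$ costs $\sum_{j=1}^\ell n_j\max\{\alpha_v(j)-\alpha_v(i),0\}$. These costs can be tabulated in $\Oh(n\ell^2\log n)$ steps. An edge $uv$ of $\overline G$ with types $i,j$ costs $-\envy(u,v,i,j)$. For any allocation, the singleton costs sum to the envy over all pairs of agents, and the edge costs subtract the pairs that are not adjacent in $G$. The total cost is thus the envy in $G$, and the proofs above apply unchanged.
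\end{proof}

\section{Outlook}

For a fixed number $\ell$ of house types and bounded treewidth, \gha{} can be solved in $n^{\ell+o(1)}$ steps for all valuations. For $\ell\ge5$, an exponent below $\ell-3$ would give a faster algorithm for \textsc{Subset Sum}. It would be interesting to close this additive gap.

The main open question concerns the treewidth. We do not know whether the time $\Oh^\star(\ell^{\Oh(\tw)}N)$ is achievable for arbitrary valuations, that is, whether the factor $\log\ell$ in the exponent of~\eqref{eq:new} can be removed. Our algorithm also stores lists of up to $N$ partial solutions at every node, and we do not know whether a similar running time is possible in much less space. Finally, the join procedure uses nothing about envy beyond its being a sum of local costs. It may therefore be useful for other problems that combine a tree decomposition with a global budget.

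\end{document}
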